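\documentclass[a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\AL}{\mathcal L}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{\bfseries Augmented Lagrangian methods without safeguards:\\ a sharp global convergence theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical augmented Lagrangian method passes its multipliers from one subproblem to the next without any safeguard. It is commonly held to lack a global convergence theory for nonconvex problems when the subproblems are solved locally. We provide such a theory, with no constraint qualification and no bound on the multipliers. If the primal iterates are bounded, then either all their accumulation points are feasible and approximately stationary, or one of them is stationary for the constraint violation up to an explicit relative error. For warm-started descent solvers we determine this error exactly in two parameter ranges, which contain the two standard parameter choices. We also show that safeguards cannot simply be dropped. On an open set of feasible problems that satisfy the extended linear independence condition at \emph{every} point, the classical method with zero initial multipliers and warm-started gradient descent never approaches feasibility. Finally, the $O(\log^2(1/\epsilon))$ outer iteration bound of safeguarded methods has a counterpart without safeguards, and this order is attained with or without them.

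\medskip\noindent\textbf{AMS MSC.} 49M37, 65K05, 65Y20, 90C30.
\end{abstract}

\section{Introduction}

The subject of this paper is the nonlinear program
\begin{equation}\label{eq:NLP}\tag{NLP}
	\operatorname*{minimize}_x\quad f(x)\quad\text{subject to}\quad g(x)\le 0,\quad h(x)=0,
\end{equation}
with data $f\colon\R^n\to\R$, $g\colon\R^n\to\R^m$, and $h\colon\R^n\to\R^\ell$ of class $C^1$. Neither convexity nor feasibility is assumed.

The augmented Lagrangian method (ALM) goes back to \cite{hestenes,powell,rockafellar}. In its classical form \cite{bertsekas}, each iteration solves a penalized subproblem and updates the multipliers. The penalty parameter is then multiplied by $\gamma\in(0,1)$, unless the constraint residual has dropped by a factor $\tau\in(0,1)$. Modern variants also force the multiplier estimates into a bounded set, the safeguard. In return, every accumulation point of their iterates is stationary for the constraint violation, and the feasible ones satisfy approximate Karush--Kuhn--Tucker (KKT) conditions \cite{andreani2008,birgin2014}.

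The safeguard has to be chosen without knowing the size of the multipliers. Birgin, De Marchi, and Mehlitz \cite{bdm} recently showed that it may grow during the run, provided that the product of the penalty parameter and the multiplier estimate vanishes when the former does. In their experiments, three variants with large safeguards behave identically on 745 of 774 test problems. This raises the question of what the safeguard actually contributes. Which guarantees survive if it is removed? And does the classical method really fail when, as in practice, each subproblem is solved by descent from the previous iterate?

\paragraph*{Contribution}
We answer both questions. For an infeasible point $x$, let $\sigma(x)^2\in[0,1]$ be the largest fraction of the squared constraint violation that a step of any length can remove from the linearized constraints. The stationary points of the violation are those with $\sigma(x)=0$.

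Theorem~\ref{thm:main} provides an explicit constant $\bar\sigma<1$, depending only on $\gamma$ and $\tau$, with the following property. Along any run of the classical ALM with bounded primal iterates, either all accumulation points are feasible and approximately stationary, or the infimum of $\sigma$ over the infeasible accumulation points is at most $\bar\sigma$. Together with our lower bounds, this gives the following values for the best possible constant.
\begin{center}
\begin{tabular}{lcc}
\hline
$(\gamma,\tau)$ & arbitrary inner solver & warm-started descent\\
\hline
$(0.1,\,0.25)$, as recommended in \cite{bertsekas} & at most $0.363$ & exactly $\gamma=0.1$\\
$(0.1,\,0.5)$, as in ALGENCAN \cite{birgin2014} & in $[0.316,\,0.436]$ & exactly $2\gamma/(1+\gamma^2)\approx0.198$\\
\hline
\end{tabular}
\end{center}
With the first parameter choice, for instance, a warm-started run can fail only by accumulating at points where the linearized constraints promise about one percent of progress or less. A safeguard replaces this one percent by zero.

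The difference matters. Theorem~\ref{thm:counter} exhibits an open set of feasible problems on which the gradients of the active and violated constraints are linearly independent at every point of the space. All accumulation points of safeguarded ALMs are then KKT points. Yet the classical ALM with warm-started gradient descent stays away from the feasible set forever. The same construction shows that safeguards cannot grow as fast as the reciprocal of the penalty parameter.

We also prove an $O(\log^2(1/\epsilon))$ bound on the outer iterations of the classical ALM. This bound, and those of \cite{birgin2020,bdm} for safeguarded methods, are attained on a single smooth problem with one linear constraint.

\paragraph*{Outline}
Section~\ref{sec:alm} states the method and introduces $\sigma$. Global convergence is treated in Section~\ref{sec:conv} and complexity in Section~\ref{sec:complexity}. The counterexamples are built in Section~\ref{sec:counter}, and Section~\ref{sec:conclusions} lists what remains open.

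\subsection{Literature review}

\paragraph*{Methods that control the multipliers}
Global convergence for nonconvex problems is usually secured by changing the classical scheme. One can skip multiplier updates \cite{powell,conn}, damp them \cite{sahin}, tie the penalty parameter to the size of the multipliers \cite{luzhang}, or use a rigid \cite{andreani2008,birgin2014} or elastic \cite{dhm,bdm} safeguard. Another option is to compare each subproblem solution with a known feasible point \cite{luzhang,grapiglia}. Recent results under error bound and Polyak--{\L}ojasiewicz conditions \cite{ahps,kanzowkrueger} concern safeguarded methods as well.

\paragraph*{The classical method}
If the whole primal sequence converges, then its limit is a KKT point under the extended Mangasarian--Fromovitz constraint qualification (MFCQ) or a weaker condition \cite{kanzowsteck,bhmr}. Kanzow and Steck \cite{kanzowsteck}, whose work is closest to ours, showed that this does not extend to accumulation points. Their example has one variable and one constraint. Its iterates are made to alternate between different local minimizers of the subproblems, and extended MFCQ fails at one of the accumulation points. It therefore leaves open what happens with warm starts, or when the qualification condition holds everywhere.

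\paragraph*{Complexity analysis}
Outer iteration bounds of order $\log^2(1/\epsilon)$ are due to Birgin and Mart\'inez \cite{birgin2020} for rigid safeguards and to \cite[\S4]{bdm} for elastic ones. We are not aware of an earlier matching lower bound.

\paragraph*{Tools}
For equality constraints, $\sigma$ is the orthogonality measure behind the relative offset test in nonlinear least squares \cite{bateswatts}. The small folds in our counterexamples are modeled on the wrinkles of Eliashberg and Mishachev \cite{wrinkles}.

\subsection{Notation}

Vector norms are Euclidean and matrix norms are the induced ones. We write $c\coloneqq(g,h)$ and $y=(\mu,\lambda)$, and $c'(x)$ is the Jacobian of $c$. The constraints read $c(x)\in K\coloneqq(-\R^m_+)\times\{0\}$, and the polar cone of $K$ is $K^\circ=\R^m_+\times\R^\ell$. The projection onto $K$ is $\Pi_K$. The constraint violation and the infeasibility measure are
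\[
	v(x)\coloneqq\dist(c(x),K),\qquad \Phi(x)\coloneqq\tfrac12v(x)^2 .
\]
As in \cite[Def.~3.1]{birgin2014}, a feasible point $\bar x$ is \emph{approximately stationary} if there are $x^k\to\bar x$ and $y^k\in K^\circ$ with $\nabla f(x^k)+c'(x^k)^\top y^k\to0$ and $\max\{g_i(x^k),-\mu_i^k\}\to0$ for all $i$. Such points are KKT points under weak constraint qualifications \cite{birgin2014}.

\section{Augmented Lagrangian framework}\label{sec:alm}

\subsection{The classical method}

For $\upsilon>0$, the augmented Lagrangian is
\[
	\AL_\upsilon(x,y)\coloneqq f(x)+\frac1{2\upsilon}\dist^2(c(x)+\upsilon y,K).
\]

\begin{algorithm}[Classical ALM]\label{alg}
Choose $x^{-1}\in\R^n$, $y^{-1}\in K^\circ$, $\upsilon_0>0$, $\gamma,\tau\in(0,1)$, and a bounded sequence of tolerances $\varepsilon_k\ge0$. Set $V_{-1}\coloneqq+\infty$. For $k=0,1,2,\ldots$:
\begin{enumerate}[nosep]
	\item Find $x^k$ with $\norm{\nabla_x\AL_{\upsilon_k}(x^k,y^{k-1})}\le\varepsilon_k$.
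	\item Set $z^k\coloneqq\Pi_K(c(x^k)+\upsilon_ky^{k-1})$, $u^k\coloneqq c(x^k)-z^k$, and $V_k\coloneqq\norm{u^k}$.
	\item Set $y^k\coloneqq y^{k-1}+u^k/\upsilon_k$.
	\item If $V_k\le\tau V_{k-1}$, call iteration $k$ \emph{successful} and set $\upsilon_{k+1}\coloneqq\upsilon_k$. Otherwise, set $\upsilon_{k+1}\coloneqq\gamma\upsilon_k$.
\end{enumerate}
\end{algorithm}

A run is \emph{bounded} if $\{x^k\}$ is bounded. It is \emph{warm-started} if
\begin{equation}\label{eq:warm}
	\AL_{\upsilon_k}(x^k,y^{k-1})\le\AL_{\upsilon_k}(x^{k-1},y^{k-1})\qquad\text{for all }k,
\end{equation}
which holds whenever a descent method is launched from $x^{k-1}$. Safeguarded methods replace $y^{k-1}$ by an estimate $\hat y^k$ from a compact set. In the elastic method of \cite{bdm}, this set is dilated by $\eta/\gamma$ after each unsuccessful iteration, where $\eta\in(\gamma,\sqrt\gamma)$.

Our analysis follows the scaled multipliers
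\[
	s^k\coloneqq\upsilon_ky^{k-1},\qquad t^k\coloneqq\upsilon_ky^k=s^k+u^k,\qquad T_k\coloneqq\norm{t^k}.
\]
We call $s^k$ the \emph{shift}. Note that $s^{k+1}=t^k$ after a successful iteration and $s^{k+1}=\gamma t^k$ otherwise. By Moreau's decomposition, $t^k$ belongs to $K^\circ$ and is orthogonal to $z^k$. Hence
\begin{equation}\label{eq:basic}
	T_k=\dist(c(x^k)+s^k,K),\qquad \ip{t^k}{c(x^k)}=\ip{t^k}{u^k},\qquad v(x^k)\le V_k .
\end{equation}
For an inequality constraint we have $u^k_i=\max\{g_i(x^k),-s^k_i\}$ with $s_i^k\ge0$. This gives $V_k\le\norm{c(x^k)}$ and the second assertion in
\begin{equation}\label{eq:kkt}
	\norm{\nabla f(x^k)+c'(x^k)^\top y^k}\le\varepsilon_k,\qquad g_i(x^k)<-V_k\implies\mu^k_i=0 .
\end{equation}
The first one restates Step~1.

\begin{lemma}\label{lem:bounded}
	Along a bounded run, $\{V_k\}$ and $\{T_k\}$ are bounded.
\end{lemma}
\begin{proof}
	Let $B\coloneqq\sup_k\norm{c(x^k)}$, so that $V_k\le B$. Over a string of successful iterations and the unsuccessful one that ends it, if any, the sum of the $V_k$ is at most $D\coloneqq2B/(1-\tau)$. Each unsuccessful iteration multiplies the shift by $\gamma$. Induction over these strings yields $T_k\le\norm{s^0}+D/(1-\gamma)$.
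\end{proof}

\subsection{A relative measure of stationarity}

\begin{definition}
	For an infeasible point $x$, let $\Phi_x(d)\coloneqq\frac12\dist^2(c(x)+c'(x)d,K)$, and define $\sigma(x)\in[0,1]$ by
	\[
		\inf_{d\in\R^n}\Phi_x(d)=\bigl(1-\sigma(x)^2\bigr)\Phi(x).
	\]
\end{definition}

This number is unaffected by smooth changes of variables and by multiplying $c$ with a positive constant. If $m=0$, it is the sine of the angle between $c(x)$ and $\ker c'(x)^\top$, and it equals $1$ when this kernel is trivial.

\begin{lemma}\label{lem:sigma}
	The function $\sigma$ is lower semicontinuous on the set of infeasible points, and $\sigma(x)=0$ holds if and only if $\nabla\Phi(x)=0$. Moreover, for all $x,d\in\R^n$ and each unit vector $t\in K^\circ$,
	\begin{equation}\label{eq:farkas}
		\dist(c(x)+c'(x)d,K)\ge\ip t{c(x)}-\norm{c'(x)^\top t}\,\norm d .
	\end{equation}
\end{lemma}
\begin{proof}
	As an infimum of continuous functions, $x\mapsto\inf_d\Phi_x(d)$ is upper semicontinuous. The function $\Phi_x$ is convex with $\Phi_x(0)=\Phi(x)$ and $\nabla\Phi_x(0)=\nabla\Phi(x)$, which gives the equivalence. Finally, $\dist(w,K)\ge\ip tw$ holds for all $w$.
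\end{proof}

\section{Convergence analysis}\label{sec:conv}

We consider three settings, each with its own constant $\bar\sigma\in(0,1)$.
\begin{enumerate}[label=(\Alph*)]
	\item\label{A} The run is arbitrary, and $\bar\sigma$ is the unique root in $(0,1)$ of
	$\bar\sigma^2=\gamma\bigl(1+\frac{\tau}{1-\tau}\sqrt{1-\bar\sigma^2}\bigr)$.
	\item\label{B} The run is warm-started, $\kappa\coloneqq\max\{1,\frac\tau{1-\tau}\}$ satisfies $\kappa\gamma<1$, and
	$\bar\sigma\coloneqq\frac{(1+\kappa)\gamma}{1+\kappa\gamma^2}$.
	\item\label{C} The run is warm-started, $2\gamma+3\tau<1$, and $\bar\sigma\coloneqq\gamma$.
\end{enumerate}

The idea is as follows. As $\upsilon_k\downarrow0$, the vector $t^k$ is nearly annihilated by $c'(x^k)^\top$. If it is also nearly parallel to the residual $u^k$, then \eqref{eq:farkas} certifies local infeasibility. Otherwise, the triangle with sides $s^k$, $u^k$, and $t^k$ is not thin, and the short side $s^k$ controls the other two. The factor $\gamma$ then makes the shifts contract. The main work lies in the successful iterations, during which the shift grows without this factor.

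\subsection{Contraction of the shifts}

Fix $\theta\in(\bar\sigma,1)$, let $\omega\coloneqq\sqrt{1-\theta^2}$, and equip $\R^2$ with the norm
\[
	|(T,V)|\coloneqq\sqrt{T^2+2\omega TV+V^2}.
\]
On $\R^2_+$, it is nondecreasing in each argument.

\begin{lemma}\label{lem:triangle}
	Let $S,T,V\ge0$ satisfy $|(T,-V)|\le S$, and let $\kappa\ge1$.
	\begin{enumerate}[label=(\roman*),nosep]
		\item We have $\max\{T,V\}\le S/\theta$ and $T\le S+\omega V$.
		\item We have $|(T,\kappa V)|\le|(S,(1+\kappa)V)|$.
		\item If $\zeta\in(0,1/\kappa)$ satisfies $\frac{(1+\kappa)\zeta}{1+\kappa\zeta^2}\le\theta$, then $|(T,\kappa V)|\le S/\zeta$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	Assertion (i) follows from $|(T,-V)|^2=(T-\omega V)^2+\theta^2V^2=(V-\omega T)^2+\theta^2T^2$. Using $T\le S+\omega V$ and $\omega\le1$, we obtain (ii) from
	\begin{align*}
		|(T,\kappa V)|^2&=|(T,-V)|^2+2(1+\kappa)\omega TV+(\kappa^2-1)V^2\\
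		&\le S^2+2(1+\kappa)\omega SV+(1+\kappa)^2V^2 .
	\end{align*}
	For (iii), consider the quadratic form
	\[
		|(T,-V)|^2-\zeta^2|(T,\kappa V)|^2=(1-\zeta^2)T^2-2\omega(1+\kappa\zeta^2)TV+(1-\kappa^2\zeta^2)V^2 .
	\]
	Its diagonal coefficients are positive, and its determinant is $\theta^2(1+\kappa\zeta^2)^2-(1+\kappa)^2\zeta^2\ge0$. Hence it is nonnegative.
\end{proof}

We measure the alignment of multiplier and residual by
\[
	a_k\coloneqq\max\bigl\{0,\ip{t^k}{u^k}-\omega T_kV_k\bigr\},\qquad e_k\coloneqq\sqrt{2a_k}.
\]
Expanding $\norm{t^k\mp u^k}^2$ gives
\begin{equation}\label{eq:cosine}
	|(T_k,-V_k)|\le\norm{s^k}+e_k,\qquad \norm{t^k+u^k}\le|(T_k,V_k)|+e_k .
\end{equation}
Thus, Lemma~\ref{lem:triangle} applies to each iteration with $S=\norm{s^k}+e_k$. In particular,
\begin{equation}\label{eq:first}
	\max\{T_{k+1},V_{k+1}\}\le(\gamma T_k+e_{k+1})/\theta\qquad\text{if iteration $k$ is unsuccessful.}
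\end{equation}
Let $N_k\coloneqq T_k$ in settings \ref{A} and \ref{B}, and $N_k\coloneqq\max\{T_k,V_k\}$ in setting \ref{C}.

\begin{lemma}\label{lem:contraction}
	For a bounded run in one of the three settings, there are $q\in(0,1)$ and $C>0$ such that any two consecutive unsuccessful iterations $k<l$ satisfy
	\[
		N_l\le qN_k+C\Bigl(\max_{k<j\le l}a_j^{1/4}+\upsilon_k^{1/2}\Bigr).
	\]
\end{lemma}
\begin{proof}
	Let $A\coloneqq\max_{k<j\le l}a_j$, and let $C$ denote constants that do not depend on $k$ and $l$. For $k<j<l$ we have $V_j\le\tau V_{j-1}$ and $s^{j+1}=t^j$. Lemma~\ref{lem:bounded} gives $a_j\le T_jV_j\le C\tau^{j-k}$ for these $j$, and therefore $e_j\le CA^{1/4}\tau^{(j-k)/4}$. Since $A$ is bounded, also $e_l\le CA^{1/4}$. Consequently,
	\[
		E\coloneqq\upsilon_k^{1/2}+\sum_{j=k+1}^le_j\le\upsilon_k^{1/2}+CA^{1/4}.
	\]
	Writing $X\lesssim Y$ for $X\le Y+CE$, we have to show $N_l\lesssim qN_k$.

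	If $l=k+1$, then \eqref{eq:first} gives $N_l\lesssim(\gamma/\theta)N_k$, and $\gamma\le\bar\sigma<\theta$ holds in all settings. Assume from now on that $l\ge k+2$. For a warm-started run, \eqref{eq:warm}, \eqref{eq:basic}, and $z^{l-1}\in K$ imply
	\[
		T_l^2\le\norm{c(x^{l-1})+s^l-z^{l-1}}^2+2\upsilon_l\bigl(f(x^{l-1})-f(x^l)\bigr).
	\]
	As $s^l=t^{l-1}$, it follows that
	\begin{equation}\label{eq:last}
		T_l\lesssim\norm{t^{l-1}+u^{l-1}}.
	\end{equation}

	\smallskip$\triangleright$ Setting \ref{A}.
	Lemma~\ref{lem:triangle}(i) gives $T_j\le T_{j-1}+e_j+\omega V_j$ for $k+1<j<l$, as well as $T_l\lesssim T_{l-1}/\theta$. With \eqref{eq:first} we find
	\[
		T_l\lesssim\frac1\theta\Bigl(T_{k+1}+\frac{\omega\tau}{1-\tau}V_{k+1}\Bigr)\lesssim\frac\gamma{\theta^2}\Bigl(1+\frac{\omega\tau}{1-\tau}\Bigr)T_k .
	\]
	The factor in front of $T_k$ is strictly decreasing in $\theta$ and equals $1$ at $\bar\sigma$.

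	\smallskip$\triangleright$ Setting \ref{B}.
	Since $\theta>\bar\sigma$, some $\zeta\in(\gamma,1/\kappa)$ is admissible in Lemma~\ref{lem:triangle}(iii). With $M_j\coloneqq|(T_j,\kappa V_j)|$, this yields $M_{k+1}\lesssim(\gamma/\zeta)T_k$. For $k+1<j<l$, Lemma~\ref{lem:triangle}(ii) and $(1+\kappa)\tau\le\kappa$ show
	\[
		M_j\le|(T_{j-1}+e_j,\kappa V_{j-1})|\le M_{j-1}+e_j .
	\]
	By \eqref{eq:last}, \eqref{eq:cosine}, and $\kappa\ge1$, we conclude $T_l\lesssim M_{l-1}\lesssim(\gamma/\zeta)T_k$.

	\smallskip$\triangleright$ Setting \ref{C}.
	From \eqref{eq:last} and $V_l\le T_l+T_{l-1}$ we get $N_l\lesssim2T_{l-1}+V_{l-1}$. For $k+1<j<l$, the triangle inequality and $3\tau<1$ give
	\[
		2T_j+V_j\le2T_{j-1}+3V_j\le2T_{j-1}+V_{j-1}.
	\]
	Likewise, $2T_{k+1}+V_{k+1}\le2\gamma T_k+3\tau V_k$. Hence $N_l\lesssim(2\gamma+3\tau)N_k$.

	\smallskip In each setting, let $q$ be the larger of $\gamma/\theta$ and the factor just obtained.
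\end{proof}

\subsection{Global convergence}

\begin{theorem}\label{thm:main}
	Consider a bounded run of Algorithm~\ref{alg} with $\varepsilon_k\to0$ in setting \ref{A}, \ref{B}, or \ref{C}. Then exactly one of the following holds.
	\begin{enumerate}[label=(\roman*)]
		\item\label{good} We have $V_k\to0$, and every accumulation point of $\{x^k\}$ is feasible and approximately stationary. Moreover, either $\{\upsilon_k\}$ is eventually constant and $\{y^k\}$ converges, or $\upsilon_k\downarrow0$ and $\upsilon_ky^{k-1}\to0$.
		\item For every $\theta>\bar\sigma$, the sequence $\{x^k\}$ has an infeasible accumulation point $\bar x$ with $\sigma(\bar x)\le\theta$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	The two assertions exclude each other. By \eqref{eq:basic} and \eqref{eq:kkt}, the convergence $V_k\to0$ makes all accumulation points feasible and approximately stationary. If only finitely many iterations are unsuccessful, then $V_k$ eventually decays geometrically while $\upsilon_k$ is constant. Hence $\{y^k\}$ is a Cauchy sequence, and (i) holds.

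	Now assume that infinitely many iterations are unsuccessful, and that (ii) fails for some $\theta$, which we may take in $(\bar\sigma,1)$. We claim that $a_k\to0$. Otherwise, by Lemma~\ref{lem:bounded}, some subsequence of $\{(x^k,t^k,u^k)\}$ has a limit $(\bar x,t,u)$ with $\ip tu>\omega\norm t\norm u$. In particular, $t\in K^\circ\setminus\{0\}$. Multiplying the inequality in \eqref{eq:kkt} by $\upsilon_k\downarrow0$ shows $c'(\bar x)^\top t=0$. For all $d$, \eqref{eq:farkas} and \eqref{eq:basic} now give
	\[
		\dist(c(\bar x)+c'(\bar x)d,K)\ge\ip tu/\norm t>\omega\norm u\ge\omega\,v(\bar x).
	\]
	Thus, $\bar x$ is infeasible and $\sigma(\bar x)\le\theta$, a contradiction.

	Lemma~\ref{lem:contraction} now shows that $T_k\to0$ along the unsuccessful iterations $k$. By \eqref{eq:first}, the same holds for $T_{k+1}$ and $V_{k+1}$. Each successful iteration $j$ between $k$ and the next unsuccessful one satisfies $T_j\le T_{k+1}+V_{k+1}/(1-\tau)$. Hence the whole sequence $\{t^k\}$ tends to zero, and so do $s^k$ and $u^k=t^k-s^k$.
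\end{proof}

In case \ref{good}, the classical method satisfies by itself the requirement that \cite[\S2.2]{bdm} identifies as the purpose of a safeguard. For a compact set $\Omega\subseteq\R^n$, let $\sigma_\Omega$ be the infimum of $\sigma$ over the infeasible points of $\Omega$, with $\sigma_\Omega\coloneqq1$ if there are none.

\begin{corollary}\label{cor:threshold}
	In the situation of Theorem~\ref{thm:main}, let $\{x^k\}\subseteq\Omega$ and $\sigma_\Omega>\bar\sigma$. Then assertion \ref{good} holds, whatever the objective function and the initial data are.
\end{corollary}

\begin{remark}\label{rem:norms}
	The tests in \cite{birgin2014,bdm} measure $u^k$ in other norms. Along a string of successful iterations, one then has $\norm{u^{j+i}}\le L\tau^i\norm{u^j}$ with a norm equivalence constant $L$. For the test in \cite{bdm}, one can take $L=\sqrt2$, and $L=1$ if only one type of constraint is present. The proof in setting \ref{A} carries over with $\tau/(1-\tau)$ replaced by $L\tau/(1-\tau)$. For warm-started runs, \eqref{eq:last} gives $T_l\lesssim T_{k+1}+L\norm{u^{k+1}}/(1-\tau)$. Hence Theorem~\ref{thm:main} holds with $\bar\sigma=\gamma(1+L/(1-\tau))$ whenever this number is below $1$. Our exact constants refer to the Euclidean test.
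\end{remark}

\subsection{Analytic constraints}

Safeguarded methods are guaranteed to approach feasibility in $\Omega$ if $\sigma$ has no zero there. This is formally weaker than $\sigma_\Omega>0$, because $\sigma$ might degenerate near the feasible set. For analytic constraints this cannot happen, even if all constraint qualifications fail.

\begin{theorem}\label{thm:analytic}
	Let $c$ be real analytic, and let the compact set $\Omega$ contain no infeasible stationary point of $\Phi$. Then $\sigma_\Omega>0$. Assertion \ref{good} of Theorem~\ref{thm:main} holds for all runs in $\Omega$ with $\varepsilon_k\to0$ and $\gamma<(1-\tau)\sigma_\Omega^2$. For warm-started runs with $\tau\le1/2$, the bound $\gamma\le\sigma_\Omega/2$ suffices.
\end{theorem}
\begin{proof}
	Suppose that $\sigma_\Omega=0$. By Lemma~\ref{lem:sigma}, the set of infeasible points with $\sigma\le1/2$ then accumulates at a feasible point $\bar x$. This set is semianalytic, being the preimage of a semialgebraic set under $(c,c')$. The curve selection lemma \cite{lojasiewicz} provides an analytic curve $x(r)$ with $x(0)=\bar x$ that lies in the set for small $r>0$.

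	Each component of $c(x(r))$ that does not vanish identically has the form $\alpha_ir^{p_i}+O(r^{p_i+1})$ with $\alpha_i\ne0$. Let $p\ge1$ be the least $p_i$ among the constraints violated along the curve, so that $v(x(r))$ has exact order $r^p$. For $d(r)\coloneqq-rx'(r)/p$, we have
	\[
		c_i(x(r))+c_i'(x(r))d(r)=\alpha_i(1-p_i/p)r^{p_i}+O(r^{p_i+1}).
	\]
	If $p_i\ge p$, this is $O(r^{p+1})$. If $p_i<p$, the constraint is an inequality with $\alpha_i<0$, and the expression is negative for small $r$. Hence $\sigma(x(r))\to1$, a contradiction.

	The remaining claims follow from Corollary~\ref{cor:threshold}, since $\bar\sigma^2\le\gamma/(1-\tau)$ in setting \ref{A}, and $\bar\sigma<2\gamma$ in setting \ref{B} with $\kappa=1$.
\end{proof}

\section{Complexity analysis}\label{sec:complexity}

Lemma~\ref{lem:contraction} also gives a counterpart of the iteration bounds in \cite{birgin2020,bdm}. The certificate of local infeasibility is now the multiplier itself.

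\begin{theorem}\label{thm:complexity}
	Consider a bounded run in setting \ref{A}, \ref{B}, or \ref{C}. Fix $\theta\in(\bar\sigma,1)$ and $\omega=\sqrt{1-\theta^2}$. Let $0<\delta_{\rm low}\le\delta\le1/2$, and let $\varepsilon_k\le\epsilon$ for all $k\ge k_0$. Then some iteration $k$ with
	\[
		k_0\le k\le k_0+C\log(1/\delta)\log(1/\delta_{\rm low})
	\]
	has one of the following properties.
	\begin{enumerate}[label=(\roman*)]
		\item We have $\norm{\nabla f(x^k)+c'(x^k)^\top y^k}\le\epsilon$ and $v(x^k)\le\delta$, and $\mu^k_i=0$ whenever $g_i(x^k)<-\delta$.
		\item We have $v(x^k)>\omega\delta$, $y^k\neq0$, and
		\[
			\ip{y^k}{c(x^k)}\ge\omega\norm{y^k}\,v(x^k),\qquad\norm{c'(x^k)^\top y^k}\le\delta_{\rm low}\norm{y^k}.
		\]
		In particular, $\dist(c(x^k)+c'(x^k)d,K)\ge\omega\,v(x^k)-\delta_{\rm low}\norm d$ for all $d$.
	\end{enumerate}
	The constant $C$ depends only on $\theta$, $\gamma$, $\tau$, $\upsilon_0$, $\norm{y^{-1}}$, and upper bounds for $\varepsilon_k$, $|f(x^k)|$, $\norm{\nabla f(x^k)}$, and $\norm{c(x^k)}$.
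\end{theorem}
\begin{proof}
	The constants in Lemmas~\ref{lem:bounded} and~\ref{lem:contraction} depend only on the listed quantities. Consider a range of iterations, starting at $k_0$, in which neither property holds. By \eqref{eq:kkt}, we have $V_k>\delta$ throughout. Hence each string of successful iterations in this range has length $O(\log(1/\delta))$.

	If $a_k>0$, then \eqref{eq:basic} gives $\ip{y^k}{c(x^k)}>\omega\norm{y^k}V_k$, and \eqref{eq:farkas} gives $v(x^k)>\omega\delta$. Property (ii) can thus fail only because $\delta_{\rm low}\norm{y^k}<\norm{c'(x^k)^\top y^k}$, and the right-hand side is bounded by \eqref{eq:kkt}. Since $a_k\le\upsilon_k\norm{y^k}V_k$, we obtain $a_k=O(\upsilon_k/\delta_{\rm low})$ in the whole range.

	Let $k_1<k_2<\cdots$ be the unsuccessful iterations in the range, so that $\upsilon_{k_i}\le\gamma^{i-1}\upsilon_0$. Lemma~\ref{lem:contraction} yields
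	\[
		N_{k_{i+1}}\le qN_{k_i}+O\bigl(\gamma^{i/4}\delta_{\rm low}^{-1/4}\bigr).
	\]
	Fix $\tilde q\in(\max\{q,\gamma^{1/4}\},1)$. Then $N_{k_i}=O(\tilde q^{\,i}\delta_{\rm low}^{-1/4})$. As long as $k_i+1$ is in the range, \eqref{eq:first} gives $\delta<V_{k_i+1}=O(\tilde q^{\,i}\delta_{\rm low}^{-1/2})$. Therefore, the range contains $O(\log(1/\delta_{\rm low}))$ unsuccessful iterations.
\end{proof}

The square of the logarithm is not an artifact of the proofs.

\begin{proposition}\label{prop:tight}
	For all $\upsilon_0>0$ and $\gamma,\tau\in(0,1)$, there are a function $f\in C^\infty(\R^2)$ and a bounded, warm-started run for the constraint $x_2=0$ such that $y^{-1}=0$, each $x^k$ is a strict local minimizer of its subproblem, and
	\[
		V_k=|x_2^k|\ge V_0\,(\gamma\tau^3)^{\sqrt k}>0\qquad\text{for all }k .
	\]
	The multipliers can be kept in any prescribed neighborhood of zero.
\end{proposition}
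\begin{proof}
	Fix $d>0$. For $k=j^2+i$ with $0\le i\le2j$, let $d_k\coloneqq d\,\tau^{j+i}$. Set $\xi_{-1}\coloneqq0$ and $\xi_k\coloneqq\xi_{k-1}+(k+1)^{-2}$. Take a smooth function $\phi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and increases strictly in between. Define
	\[
		\Lambda(\xi)\coloneqq\sum_{k\ge0}(-1)^kd_k\,\phi\bigl((k+1)^2(\xi-\xi_{k-1})\bigr),\qquad f(x)\coloneqq-x_2\Lambda(x_1).
	\]
	These functions are smooth, because $d_k$ decays faster than any power of $k$. Up to a constant,
	\[
		\AL_\upsilon(x,y)=\frac1{2\upsilon}\bigl(x_2-\upsilon(\Lambda(x_1)-y)\bigr)^2-\frac\upsilon2\bigl(\Lambda(x_1)-y\bigr)^2 .
	\]
	Start from $x^{-1}=0$, and suppose that $x_1^{k-1}=\xi_{k-1}$ and $y^{k-1}=\Lambda(\xi_{k-1})$. The function $|\Lambda-y^{k-1}|$ has a strict local maximum at $\xi_k$. Hence $x^k\coloneqq(\xi_k,(-1)^k\upsilon_kd_k)$ is a strict local minimizer of the subproblem. The displayed expression is negative at $x^k$ and nonnegative at $x^{k-1}$, so \eqref{eq:warm} holds. Moreover, $y^k=\Lambda(\xi_k)$ and $V_k=\upsilon_kd_k$.

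	Iteration $k$ can be unsuccessful only if $k$ is a positive square. For $k=j^2+i$, we thus have $\upsilon_k\ge\gamma^j\upsilon_0$ and $d_k\ge d\,\tau^{3j}$. Finally, the multipliers are proportional to $d$.
\end{proof}

This run needs $\Omega(\log^2(1/\delta))$ iterations to reach a violation of $\delta$. For $\delta_{\rm low}\le\delta<1$, it never meets the infeasibility test of Theorem~\ref{thm:complexity} or that of \cite[\S4]{bdm}. For small $d$, it is also a run of the rigid and the elastic method with any safeguard containing a neighborhood of zero. Hence the order $\log^2$ is exact for all three methods.

\section{Counterexamples}\label{sec:counter}

Throughout this section, fix $\upsilon_0>0$, $\tau\in(0,1)$, and $\gamma\in(0,1/2]$. We take $y^{-1}=0$ and carry out Step~1 of Algorithm~\ref{alg} by the gradient method
\begin{equation}\label{eq:gd}
	x\gets x-\alpha\upsilon_k\nabla_x\AL_{\upsilon_k}(x,y^{k-1}).
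\end{equation}
It starts at $x^{k-1}$ and stops as soon as the tolerance $\varepsilon_k$ is met, so no freedom is left in the choice of $x^k$.

A problem \emph{traps} the method if there are $\beta>0$ and an open ball of starting points $x^{-1}$ such that, for all $\alpha,\varepsilon_k\in(0,\beta]$, the run is well defined, bounded, and warm-started, and satisfies $\liminf_kv(x^k)>0$. Open sets of problems refer to the uniform $C^2$ distance between the data $(f,c)$.

\begin{theorem}\label{thm:counter}
	In each of the following classes, there is a nonempty open set of feasible problems that trap the method.
	\begin{enumerate}[label=(\roman*)]
		\item Problems with $n=3$, $m=2$, and $\ell=1$ such that, at every $x\in\R^3$, the gradients of $h$ and of those $g_i$ with $g_i(x)\ge0$ are linearly independent.
		\item For any given $\sigma_0<\gamma$, problems with $n=\ell=3$ and $m=0$ such that $\sigma>\sigma_0$ at all infeasible points.
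		\item The class in (ii) for any given $\sigma_0<2\gamma/(1+\gamma^2)$, provided that $\tau\le1/2$ and $1+\gamma^2<\tau^2(1+(2-\gamma)^2)$.
	\end{enumerate}
\end{theorem}

In class (i), extended MFCQ holds everywhere. Every accumulation point of a rigidly or elastically safeguarded run with $\varepsilon_k\to0$ is therefore a KKT point \cite[\S3.3]{bdm}. Assertion (ii) shows that $\bar\sigma$ cannot be lowered in Theorem~\ref{thm:main} or Corollary~\ref{cor:threshold} in setting \ref{C}. Assertion (iii) does the same in setting \ref{B} for a range of parameters containing $(\gamma,\tau)=(0.1,0.5)$.

\subsection{Realization of cycles}

Let $K=\{0\}\subseteq\R^3$ or $K=(-\R^2_+)\times\{0\}$, and put $\mathcal C\coloneqq\inte K^\circ$. Wherever $c(x)+s^k\in\mathcal C$, this vector projects onto $0\in K$, so the method treats all constraints as equations.

\begin{definition}
	Let $t_0,t_1\in\mathcal C$ be linearly independent, let $\gamma_1\coloneqq\gamma$, and let $\gamma_0\in\{\gamma,1\}$. For $i\in\{0,1\}$, set
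	\[
		s_i\coloneqq\gamma_{1-i}t_{1-i},\qquad u_i\coloneqq t_i-s_i,\qquad \hat t_i\coloneqq t_i/\norm{t_i}.
	\]
	These data form an \emph{admissible cycle} if the following conditions hold.
	\begin{enumerate}[label=(C\arabic*),nosep]
		\item\label{C1} We have $\norm{u_1}>\tau\max\{\norm{u_0},\norm{s_1}\}$. Further, $\norm{u_0}>\tau\norm{u_1}$ if $\gamma_0=\gamma$, and $\norm{u_0}<\tau\norm{u_1}$ if $\gamma_0=1$.
		\item\label{C2} For $i\in\{0,1\}$, we have $u_{1-i}+s_i\in\mathcal C$ and $\norm{u_{1-i}+s_i}>\norm{t_i}$.
	\end{enumerate}
\end{definition}

Condition \ref{C1} makes the cycle consistent with the penalty test, and \ref{C2} makes it consistent with \eqref{eq:warm}. Nothing more is needed for the gradient method to follow it.

\begin{proposition}\label{prop:realize}
	For each admissible cycle and each $\epsilon>0$, there is a nonempty open set of feasible problems on $\R^3$ with the following properties.
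	\begin{enumerate}[label=(\alph*)]
		\item\label{sing} If $c'(x)^\top y=0$ and $\norm y=1$, then $\norm{c(x)-u_i}<\epsilon$ and $\norm{y\pm\hat t_i}<\epsilon$ for some $i$ and some sign.
		\item\label{trap} For all $x^{-1}$ near $s_1$ and all sufficiently small $\alpha,\varepsilon_k>0$, the run is well defined and warm-started. For $k\ge1$ and $i=k\bmod2$, both $x^k$ and $c(x^k)$ are within $\epsilon$ of $u_i$, and $s^k$ is within $\epsilon$ of $s_i$.
	\end{enumerate}
\end{proposition}
\begin{proof}
	We modify the identity map in five steps. Two small folds create local minimizers at $u_0$ and $u_1$. We join them by descent paths, and we turn these into gradient trajectories by a change of variables. The objective function leads the method into the cycle. Finally, we prove stability.

	The points $u_0$, $u_1$, and $s_1$ are distinct, by \ref{C2} and linear independence. Fix a smooth function $\chi\colon\R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ near $0$.

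	\medskip$\triangleright$ \emph{Step 1: folds.}
	Choose a smooth function $\varphi$, supported in $[-1,1]$, such that $r+\varphi(r)=r^2$ near $0$ and $1+\varphi'(r)>0$ for $r>0$. Near $u_i$, write $x=u_i+\xi\hat t_i+w$ with $w\perp\hat t_i$. For small $\rho>0$, let $W_i$ be the cylinder $|\xi|\le\rho^2$, $\norm w\le\rho$. Define a smooth map $H$ by
	\[
		H(x)\coloneqq x+\rho^2\varphi(\xi/\rho^2)\,\chi(\norm w/\rho)\,\hat t_i\quad\text{on }W_i,\qquad H(x)\coloneqq x\quad\text{elsewhere}.
	\]
	On $W_i$ we have $H'=I+\hat t_ip^\top$ for a vector $p$ whose component orthogonal to $\hat t_i$ is $O(\rho)$. This matrix is singular only if $\ip p{\hat t_i}=-1$, and then $\ker H'^\top$ is spanned by $-p=\hat t_i+O(\rho)$. Thus, $H$ has property \ref{sing} for small $\rho$.

	Close to $u_i$, we have $H(x)=u_i+(\xi^2/\rho^2)\hat t_i+w$. For a shift $s=s_i+\xi_s\hat t_i+w_s$ with $w_s\perp\hat t_i$, it follows that
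	\[
		\norm{H(x)+s}^2=\bigl(\norm{t_i}+\xi_s+\xi^2/\rho^2\bigr)^2+\norm{w+w_s}^2 .
	\]
	If $s$ is near $s_i$, this function is strongly convex on a fixed small ball around $u_i$. Its minimizer there is $x_i(s)=u_i-w_s$, and
	\begin{equation}\label{eq:local}
		\norm{x_i(s)-u_i}\le\norm{s-s_i},\qquad\norm{H(x_i(s))+s-t_i}\le\norm{s-s_i}.
	\end{equation}

	\medskip$\triangleright$ \emph{Step 2: descent paths.}
	Let $\psi_i\coloneqq\frac12\norm{H+s_i}^2$. By a trajectory of a function we mean an integral curve of its negative gradient. Using \ref{C2}, fix radii $\norm{t_i}<r'<r''<\norm{u_{1-i}+s_i}$ independently of $\rho$, and consider the spheres with these radii around $-s_i$. For small $\rho$, the cylinder $W_i$ lies inside the inner sphere, and $W_{1-i}$ lies outside the outer one.

	The vector $u_{1-i}+s_i=(1+\gamma_{1-i})t_{1-i}-\gamma_it_i$ is not parallel to $t_{1-i}$. By Step~1, the function $\psi_i$ therefore has no stationary point in $W_{1-i}$ for small $\rho$. Its trajectory from $u_{1-i}$ must leave $W_{1-i}$, and it then moves straight toward $-s_i$ until it reaches the outer sphere.

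	Between the spheres, $H$ is the identity. Continue the path smoothly there, with $\norm{x+s_i}$ decreasing at a positive rate, while the direction of $x+s_i$ turns within $\mathcal C$ to $\hat t_i$. From the inner sphere on, follow the half-line $\{u_i+\xi\hat t_i\mid\xi>0\}$. By the choice of $\varphi$ and $\chi$, this last piece is a trajectory of $\psi_i$ converging to $u_i$.

	We have obtained a smooth embedded path $P_i$ from $u_{1-i}$ to $u_i$ with three properties. It is a trajectory of $\psi_i$ near both ends. The derivative of $\psi_i$ along it is negative except at $u_i$. Finally, $H+s_i\in\mathcal C$ on it.

	The path $P_i$ arrives at $u_i$ parallel to $\hat t_i$. The path $P_{1-i}$ leaves $u_i$ orthogonally to $\hat t_i$, because $H'(u_i)\hat t_i=0$. Near their endpoints, the two paths thus meet only at the endpoints. Curves in $\R^3$ in general position are disjoint. After a $C^1$-small deformation away from the endpoints, which preserves the three properties, we may assume that $P_0\cap P_1=\{u_0,u_1\}$ and $s_1\notin P_0\cup P_1$.

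	\medskip$\triangleright$ \emph{Step 3: change of variables.}
	Take tubular coordinates $(r,\nu)\in\R\times\R^2$ around $P_i$, where $r$ is arc length and $\nu$ refers to an orthonormal frame of normals. The smooth function
	\[
		a(r)\coloneqq-\frac{\nabla_\nu\psi_i(r,0)}{\partial_r\psi_i(r,0)}
	\]
	vanishes near both ends. For small $\rho'>0$, define
	\[
		\Xi(r,\nu)\coloneqq\bigl(r+\chi(\norm\nu/\rho')\ip{a(r)}\nu,\ \nu\bigr).
	\]
	The first component has $r$-derivative $1+O(\rho')$. Hence $\Xi$ extends by the identity to a diffeomorphism of $\R^3$, which fixes $P_i$ pointwise and moves points by $O(\rho')$. Do this for both paths. Take $\rho'$ so small that each of the two supports avoids the other support, the other path, and $s_1$. Denote the resulting diffeomorphism by $\Xi$ again, and set $c\coloneqq H\circ\Xi$.

	On $P_i$, we have $\nabla_\nu(\psi_i\circ\Xi)=a\,\partial_r\psi_i+\nabla_\nu\psi_i=0$ and $\partial_r(\psi_i\circ\Xi)=\partial_r\psi_i$. Therefore, $P_i$ is a trajectory of $\Psi_i\coloneqq\frac12\norm{c+s_i}^2$. Property \ref{sing} is invariant under changes of variables, so $c$ has it as well. Near $u_0$, $u_1$, and $s_1$, we have $c=H$.

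	\medskip$\triangleright$ \emph{Step 4: entering the cycle.}
	Near $s_1\in\mathcal C$, where $c$ is the identity, set $\upsilon_0f(x)\coloneqq M-\ip{s_1}x$ with a large constant $M$. The scaled objective $\upsilon_0\AL_{\upsilon_0}(\cdot,0)$ of iteration $0$ then equals $\frac12\norm{x-s_1}^2$ near $s_1$, up to a constant. If this iteration returns $s_1$, it produces $\upsilon_1=\upsilon_0$, $V_0=\norm{s_1}$, and the shift $s^1=s_1$. The scaled objective of iteration $1$ is then $F\coloneqq\upsilon_0f+\Psi_1$ wherever $c+s_1\in\mathcal C$. Near $s_1$, its gradient is $\nabla F(x)=x$.

	Choose a smooth embedded path $P$ from $s_1$ to $u_1$ that starts straight toward the origin and ends along the half-line $\{u_1+\xi\hat t_1\mid\xi<0\}$. We require that $P$ meet $P_0\cup P_1$ only at $u_1$ and that $c+s_1\in\mathcal C$ on $P$. A path in general position close to the segment from $s_1$ to $u_1$ will do. Indeed, $c$ is uniformly close to the identity, and $\mathcal C$ contains the segment from $2s_1$ to $t_1$.

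	The first piece of $P$ is a trajectory of $F$. So is the last piece, if $f$ vanishes near it. In between, the values and first normal derivatives of $f$ along $P$ can be prescribed freely. For large $M$, we can thus arrange that $F$ has negative tangential derivative and zero normal derivative along $P\setminus\{u_1\}$. After a cutoff, we obtain a smooth, compactly supported $f$ that vanishes near $P_0\cup P_1$ and makes $P$ a trajectory of $F$.

	With exact gradient flows as inner solver, the iterates are now $s_1,u_1,u_0,u_1,u_0,\ldots$ Indeed, by \ref{C1}, each visit to $u_i$ multiplies the penalty parameter by $\gamma_i$ and produces the shift $\gamma_it_i=s_{1-i}$.

	\medskip$\triangleright$ \emph{Step 5: stability.}
	This ideal run involves only four scaled subproblem objectives: those of iterations $0$ and $1$, and $\Psi_0$ and $\Psi_1$. Each is strongly convex on a small ball around the limit of its trajectory. There is $\beta_0>0$ with the following property. Suppose that the starting point and the objective (in the $C^2$ norm near the trajectory) are changed by at most $\beta_0$, and that the step size and the tolerance lie in $(0,\beta_0]$. Then the gradient method is monotone and stops in that ball. To see this, note that the method is Euler's scheme. It follows the trajectory, along which the gradient stays away from zero, until it enters a small sublevel set inside the ball. It cannot leave this set, and it converges there.

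	Now let the perturbation of $(f,c)$, the distance $\norm{x^{-1}-s_1}$, the step size $\alpha$, and all $\varepsilon_k$ be at most $\beta$. For $k\ge1$ and $i=k\bmod2$, let $d_k\coloneqq\norm{s^k-s_i}$. The constants below are independent of $k$ and $\beta$, since $\upsilon_k\le\upsilon_0$. Iteration $0$ gives $\norm{x^0-s_1}+d_1=O(\beta)$.

	Suppose that iteration $k\ge1$ starts close enough to its ideal point and shift for the above property to apply. By strong convexity, $x^k$ is within $O(\beta)$ of $x_i(s^k)$. The inequalities in \ref{C1} are strict, so the penalty test has its ideal outcome. From \eqref{eq:local} we obtain
	\[
		\norm{x^k-u_i}\le d_k+C\beta,\qquad d_{k+1}\le\gamma_i(d_k+C\beta).
	\]
	Because $\gamma_0\gamma_1\le\gamma<1$, this recursion keeps both errors below $C'\beta$ for a fixed $C'$. For small $\beta$, the argument therefore applies to every iteration, by induction. This proves \ref{trap}.

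	The unperturbed map $c$ is the identity outside a compact set, so \ref{sing} persists under small perturbations by compactness. Each perturbed map differs from the identity by a bounded map. It has a zero by Brouwer's theorem, and the problem is feasible.
\end{proof}

\subsection{Three cycles}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
	We apply Proposition~\ref{prop:realize} with small $\epsilon$. In each case $u_0,u_1\notin K$, so the problems trap the method.

	\smallskip$\triangleright$ (i)
	Let $K=(-\R^2_+)\times\{0\}$, $\gamma_0=\gamma$, and
	\[
		u_0=(1,-b,0),\qquad u_1=(-b,1,0),\qquad t_i=\frac{u_i+\gamma u_{1-i}}{1-\gamma^2}.
	\]
	Then $u_i=t_i-\gamma t_{1-i}$, as required. For $b=0$, the vectors $t_i$ and $u_{1-i}+s_i$ lie in $\mathcal C$, and
	\[
		\norm{s_1}=\frac{\gamma\sqrt{1+\gamma^2}}{1-\gamma^2}<1=\norm{u_i},\qquad \norm{u_{1-i}+s_i}^2-\norm{t_i}^2=\frac{2\gamma}{1+\gamma}>0 .
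	\]
	Hence the cycle is admissible for small $b>0$. By \ref{sing}, any nonzero $y$ with $c'(x)^\top y=0$ has nonzero entries for both inequalities, while one inequality is strictly inactive at $x$. This is the claimed linear independence.

	\smallskip$\triangleright$ (ii)
	Let $K=\{0\}$. At an infeasible point, $\sigma$ equals $1$ if $c'$ is invertible. Otherwise, by \ref{sing}, it is within $O(\epsilon)$ of $\sin\angle(u_i,t_i)$ for some $i$. Take $\gamma_0=\gamma$ and unit vectors with $\ip{t_0}{t_1}=\gamma$. Then
	\[
		\norm{u_i}^2=\ip{t_i}{u_i}=1-\gamma^2,\qquad\norm{s_i}=\gamma,\qquad\norm{u_{1-i}+s_i}^2=1+2\gamma(1-\gamma^2).
	\]
	The cycle is admissible, and both sines equal $\gamma$.

	\smallskip$\triangleright$ (iii)
	Let $K=\{0\}$, $\gamma_0=1$, $t_0=(\gamma/2,b,0)$, and $t_1=(1,0,0)$, where $b>1/2$. Then $u_0=(-\gamma/2,b,0)$ and $u_1=(1-\gamma/2,-b,0)$. Condition \ref{C2} holds because
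	\[
		\norm{u_0+s_1}=2b>\norm{t_1},\qquad\norm{u_1+s_0}=\norm{(1+\gamma/2,-b,0)}>\norm{t_0}.
	\]
	For $b$ near $1/2$, the assumption on $\tau$ gives $\norm{s_1}=\norm{u_0}<\tau\norm{u_1}$, and \ref{C1} follows. As $b\downarrow1/2$,
	\[
		\sin\angle(u_0,t_0)\to\frac{2\gamma}{1+\gamma^2},\qquad\sin\angle(u_1,t_1)\to\frac1{\sqrt{1+(2-\gamma)^2}}>\frac1{\sqrt5}.
	\]
	The assumptions imply $3\gamma^2+4\gamma<1$ and hence $2\gamma<1/\sqrt5$. Thus, the first limit is the smaller one.
\end{proof}

We close with three further consequences of the construction.

\begin{remark}[Growth of elastic safeguards]
	Admissible cycles can be scaled, so $\sup_k\norm{s^k}$ can be made arbitrarily small. Consider a method that projects $y^{k-1}$ onto a set containing all $y\in K^\circ$ with $\norm y\le r/\upsilon_k$, for some fixed $r>0$. On suitably scaled examples the projection is never active, so Theorem~\ref{thm:counter} applies to this method too. In particular, the elastic method of \cite{bdm} with projection onto boxes fails for every $\eta\ge1$. For $\eta<1$ its shifts vanish with the penalty parameter, which is all that the stationarity results of \cite[\S\S3.2--3.3]{bdm} use.
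\end{remark}

\begin{remark}[Safeguarded runs do accumulate]
	In the unperturbed problems, we may redefine $f(x)\coloneqq\norm x^2$ for large $x$ without affecting the trap. For such $x$ we have $c(x)=x$, and Moreau's decomposition gives
	\[
		\ip{\nabla_x\AL_\upsilon(x,\hat y)}x\ge2\norm x^2-\upsilon\norm{\hat y}^2/4 .
	\]
	The rigid method and the elastic method with $\eta<\sqrt\gamma$ keep $\upsilon_k\norm{\hat y^k}^2$ bounded. Hence all their runs on these problems are bounded.
\end{remark}

\begin{remark}[Warm starts help]
	Let $\tau^2>\gamma$, $K=\{0\}$, $\gamma_0=1$, $t_0=(\gamma,\sqrt{\gamma-\gamma^2},0)$, and $t_1=(1,0,0)$. Then \ref{C1} holds, and both sines equal $\sqrt\gamma$. Take $c=H$ from Step~1, let $\upsilon_0f(x)=-\ip{s_1}x$ near $s_1$, and let $f=0$ near $u_0$ and $u_1$. The points $s_1,u_1,u_0,u_1,\ldots$ form a run of strict local minimizers of the subproblems. Without \eqref{eq:warm}, the constant $\bar\sigma$ is therefore at least $\sqrt\gamma$. Together with setting \ref{A}, this shows that the best constant has order $\sqrt\gamma$ as $\gamma\downarrow0$ for arbitrary solvers, whereas it has order $\gamma$ for warm-started ones.
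\end{remark}

\section{Conclusions}\label{sec:conclusions}

The classical ALM has a global convergence theory for arbitrary smooth programs. It differs from the theory of safeguarded methods in two respects. Stationarity for the constraint violation holds only up to the relative error $\bar\sigma$, and it is asserted for some accumulation points rather than all. On problems with $\sigma_\Omega>\bar\sigma$, no safeguard is needed. Just below the exact thresholds found here, the classical method fails on open sets of problems, even with warm starts. Independence of the active and violated constraint gradients at every point does not prevent such failure.

We have determined the best constant for warm-started runs when $2\gamma+3\tau<1$ and in the range of Theorem~\ref{thm:counter}(iii). For the other parameters, and for arbitrary inner solvers, our bounds identify only its order as $\gamma\downarrow0$. Our counterexamples also rely on short gradient steps. Whether similar traps exist for Newton-type inner solvers with long steps remains open.

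\begin{thebibliography}{99}\small

\bibitem{andreani2008}
R.~Andreani, E.~G. Birgin, J.~M. Mart\'inez, and M.~L. Schuverdt.
On augmented Lagrangian methods with general lower-level constraints.
\emph{SIAM J. Optim.}, 18(4):1286--1309, 2008.

\bibitem{ahps}
R.~Andreani, G.~Haeser, R.~W. Prado, and L.~D. Secchin.
Primal-dual global convergence of an augmented Lagrangian method under the error bound condition.
Optimization Online, 2025, revised 2026.

\bibitem{bateswatts}
D.~M. Bates and D.~G. Watts.
A relative offset orthogonality convergence criterion for nonlinear least squares.
\emph{Technometrics}, 23(2):179--183, 1981.

\bibitem{bertsekas}
D.~P. Bertsekas.
\emph{Constrained Optimization and Lagrange Multiplier Methods}.
Athena Scientific, 1996.

\bibitem{bdm}
E.~G. Birgin, A.~De~Marchi, and P.~Mehlitz.
Elastically safeguarded augmented Lagrangian methods.
arXiv:2607.02697, 2026.

\bibitem{bhmr}
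E.~G. Birgin, G.~Haeser, N.~Maculan, and L.~M. Ramirez.
On the global convergence of a general class of augmented Lagrangian methods.
\emph{J. Optim. Theory Appl.}, 206:57, 2025.

\bibitem{birgin2014}
E.~G. Birgin and J.~M. Mart\'inez.
\emph{Practical Augmented Lagrangian Methods for Constrained Optimization}.
SIAM, 2014.

\bibitem{birgin2020}
E.~G. Birgin and J.~M. Mart\'inez.
Complexity and performance of an augmented Lagrangian algorithm.
\emph{Optim. Methods Softw.}, 35(5):885--920, 2020.

\bibitem{conn}
A.~R. Conn, N.~I.~M. Gould, and P.~L. Toint.
A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds.
\emph{SIAM J. Numer. Anal.}, 28(2):545--572, 1991.

\bibitem{dhm}
A.~De~Marchi, T.~Hoheisel, and P.~Mehlitz.
Augmented Lagrangian methods for fully convex composite optimization.
arXiv:2511.07117, 2025.

\bibitem{wrinkles}
Y.~Eliashberg and N.~M. Mishachev.
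Wrinkling of smooth mappings and its applications.~I.
\emph{Invent. Math.}, 130:345--369, 1997.

\bibitem{grapiglia}
G.~N. Grapiglia and Y.~Yuan.
On the complexity of an augmented Lagrangian method for nonconvex optimization.
\emph{IMA J. Numer. Anal.}, 41(2):1546--1568, 2021.

\bibitem{hestenes}
M.~R. Hestenes.
Multiplier and gradient methods.
\emph{J. Optim. Theory Appl.}, 4(5):303--320, 1969.

\bibitem{kanzowkrueger}
C.~Kanzow and J.~Kr\"uger.
Convergence of the safeguarded augmented Lagrangian method under the Polyak--{\L}ojasiewicz constraint qualification for constrained composite optimization.
arXiv:2606.25567, 2026.

\bibitem{kanzowsteck}
C.~Kanzow and D.~Steck.
An example comparing the standard and safeguarded augmented Lagrangian methods.
\emph{Oper. Res. Lett.}, 45(6):598--603, 2017.

\bibitem{lojasiewicz}
S.~{\L}ojasiewicz.
\emph{Ensembles semi-analytiques}.
Lecture notes, IH\'ES, 1965.

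\bibitem{luzhang}
Z.~Lu and Y.~Zhang.
An augmented Lagrangian approach for sparse principal component analysis.
\emph{Math. Program.}, 135:149--193, 2012.

\bibitem{powell}
M.~J.~D. Powell.
A method for nonlinear constraints in minimization problems.
In \emph{Optimization}, pages 283--298. Academic Press, 1969.

\bibitem{rockafellar}
R.~T. Rockafellar.
The multiplier method of Hestenes and Powell applied to convex programming.
\emph{J. Optim. Theory Appl.}, 12(6):555--562, 1973.

\bibitem{sahin}
M.~F. Sahin, A.~Eftekhari, A.~Alacaoglu, F.~Latorre, and V.~Cevher.
An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints.
In \emph{Advances in Neural Information Processing Systems 32}, 2019.

\end{thebibliography}
\end{document}
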